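\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\gf}{\mathfrak{g}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\title{A short proof of optimal scaling for the Barker proposal and other locally-balanced Metropolis--Hastings algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit a theorem of Vogrinc, Livingstone and Zanella \cite{vlz}. It states that on an $n$-dimensional product target every sufficiently regular first-order locally-balanced Metropolis--Hastings algorithm has limiting optimal acceptance rate $0.574$, and optimal expected squared jump distance per coordinate of order $n^{-1/3}$ with an explicit constant. We give a short and self-contained proof under the original assumptions. We first write the log-acceptance ratio as the error of the trapezoidal rule plus the increments of two even functions. The mean value theorem turns this into an exact three-term formula, which replaces an expansion with seven remainders. We then use time reversal to expand the Laplace transform of the log-ratio. On the imaginary axis this expansion gives the central limit theorem, and at the point $1/2$ it excludes the other scalings of the step size. The argument needs less smoothness than the original one, and we also correct the numerical value of one constant.
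\end{abstract}

\section{Introduction}

Anyone who runs a Metropolis--Hastings algorithm has to choose a step size. Short steps explore slowly and long ones are seldom accepted, so in practice the step size is adjusted until the acceptance rate reaches a recommended value. The recommendations come from the theory of optimal scaling, in which the target is typically a product of $n$ identical factors and $n$ tends to infinity. The classical values are $0.234$ for the random walk Metropolis \cite{rgg} and $0.574$ for the Metropolis-adjusted Langevin algorithm \cite{rr}.

The Langevin algorithm belongs to a much larger family. Building on \cite{zanella}, Livingstone and Zanella \cite{lz} defined the first-order locally-balanced proposals, in which a symmetric noise distribution is tilted along the gradient by a balancing function. They singled out the Barker proposal for its robustness to tuning, and gave preliminary evidence that it scales with dimension as the Langevin algorithm does. Vogrinc, Livingstone and Zanella \cite{vlz} then showed that the rate $0.574$ and the step size $n^{-1/6}$ are optimal throughout the family, and computed the limiting efficiency of each member. This theorem underlies their results on the design of proposals, and is among the scaling limits used in recent work on randomised step sizes \cite{grazzi}.

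The proof in \cite{vlz} has three stages. The log-acceptance ratio of one coordinate is expanded in the step size, and seven remainder terms are bounded in mean square. A central limit theorem is then imported from Vogrinc and Kendall \cite{vk}, who derive it by relating the mean of the log-ratio to its variance and verifying Lindeberg-type conditions. Finally, step sizes that are too large are excluded by a separate argument, which decouples one coordinate from the others and applies Chebyshev's inequality.

A related line of work starts from the analysis of Hamiltonian Monte Carlo in \cite{beskos}. Dobson, Sanz-Serna and Zygalakis \cite{dsz} have recently developed it into a simple general approach to optimal scaling. Their main theorem concerns reversible, volume-preserving integrators with Gaussian momenta, and they also discuss general Metropolis--Hastings proposals. That theorem takes as hypotheses a pointwise expansion of the log-ratio and an integrable bound on its rescaled cube, and is again proved through the mean--variance relation and Lindeberg's theorem. For locally-balanced proposals, however, most of the work lies in obtaining the expansion and a suitable bound. The normalising constant has no closed form, the law of the increment depends on the current state, and the noise may be discrete or have few moments.

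In this paper we give a short proof of Theorems 2 and 3 and Corollary 1 of \cite{vlz}, under the assumptions made there. The main step, in Section \ref{subsec:rate}, is an exact formula for the log-ratio. Apart from a trapezoidal error, the log-ratio consists of increments of two even functions. The derivative of an even function vanishes at the origin, so one application of the mean value theorem to each increment already produces the third power of the step size, and no remainder is left to estimate. The second and third stages are then replaced by a single expansion of a Laplace transform. This gives the central limit theorem directly, and in Section \ref{subsec:optimal} it gives an exponential bound on the efficiency of large steps. No result from the optimal scaling literature is assumed.

Several ingredients are borrowed. The link between balancing functions and even functions is Proposition 1 of \cite{vlz}, and the trapezoidal error appears, in integral form, within their expansion. The time-reversal identity is from \cite{vk}, and proposals are described by involutions as in \cite{tierney}. Pairing a pointwise limit with a dominating function follows \cite{beskos,dsz}. Our symmetrisation of the Laplace transform is of a kind familiar from fluctuation theorems in statistical physics (e.g.\ \cite{salazar}), and the transform itself is the Hellinger transform, a classical tool for comparing product measures \cite{lecam}. Our contribution is the exact formula and the short route from it to the full theorem.

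\section{Locally-balanced proposals}
\label{sec:lb}

\subsection{General setting}

Let $\pi=e^{\phi}$ be a probability density on $\R$, and let the noise distribution $\mu$ be a symmetric probability measure on $\R$. A \emph{balancing function} is a map $g:(0,\infty)\to(0,\infty)$ with $g(t)=tg(1/t)$, which we normalise by $g(1)=1$. Write $b(u)=\log g(e^u)$, and for $a\in\R$ set
\[
Z(a)=\int e^{b(aw)}\mu(dw),\qquad L(a)=\log Z(a),\qquad \nu_a(dw)=e^{b(aw)-L(a)}\mu(dw).
\]
We suppose throughout that $Z$ is finite. With step size $\sigma>0$, the first-order locally-balanced proposal moves from $x$ to $x+\sigma w$, where $w$ is drawn from $\nu_{\sigma\phi'(x)}$. For the target $\prod_{i=1}^n\pi(x_i)$ such a move is proposed independently in every coordinate, and the whole vector is accepted or rejected at once. The Langevin algorithm has $g(t)=\sqrt t$ and Gaussian $\mu$, while the Barker proposal has $g(t)=2t/(1+t)$.

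\subsection{Two even functions}

The balancing condition reads $b(u)=u+b(-u)$, which says that
\[
c(u)=b(u)-u/2
\]
is even. The function $L$ is also even, because $\mu$ is symmetric. Suppose that $g$ is twice differentiable and put $\gf=g''(1)$. Then $b(0)=0$ and $g'(1)=b'(0)=1/2$, so that
\[
c''(0)=b''(0)=g'(1)+g''(1)-g'(1)^2=\tfrac14+\gf.
\]

\section{Universality of the optimal acceptance rate and of the scaling with dimension}
\label{sec:universal}

\subsection{Preliminaries}

We begin with a single coordinate at stationarity. Let $X\sim\pi$ and, given $X$, let $W\sim\nu_{\sigma\phi'(X)}$. With respect to $m(dx,dw)=dx\,\mu(dw)$ the pair $(X,W)$ has the positive density
\[
p(x,w)=\exp\{\phi(x)+b(\sigma w\phi'(x))-L(\sigma\phi'(x))\}.
\]
A move is reversed by the involution $S(x,w)=(x+\sigma w,-w)$, which preserves $m$. The Metropolis--Hastings ratio is therefore $(p\circ S)/p$, whether or not $\mu$ has a density.

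\begin{definition}
The log-Metropolis--Hastings ratio is $\rho_\sigma=\log\{(p\circ S)/p\}$. Explicitly, with $\delta=\sigma w$ and $y=x+\delta$,
\begin{equation}\label{eq:rho}
\rho_\sigma(x,w)=\underbrace{\phi(y)-\phi(x)+b(-\delta\phi'(y))-b(\delta\phi'(x))}_{D}
-\underbrace{\{L(\sigma\phi'(y))-L(\sigma\phi'(x))\}}_{N}.
\end{equation}
We write $\rho$ for the random variable $\rho_\sigma(X,W)$.
\end{definition}

We shall see that $\rho$ has size $\sigma^3$, whereas its Laplace transform is needed to order $\sigma^6$. The next result bridges this gap, by replacing the exponential with a bounded function that has no linear term. Its first part is essentially Proposition 3 of \cite{vk}. All proofs are given in Appendices \ref{app:proofs} and \ref{app:technical}.

\begin{proposition}\label{prop:reversal}
If $F\geq0$, or if $F(-W,-\rho)$ is integrable, then
\begin{equation}\label{eq:reversal}
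\E[e^{\rho}F(W,\rho)]=\E[F(-W,-\rho)].
\end{equation}
Moreover, for every complex $z$ with $0\leq\operatorname{Re}z\leq1$,
\begin{equation}\label{eq:cosh}
\E[e^{z\rho}]=\E[k_z(\rho)],\qquad\text{where}\quad k_z(r)=\frac{\cosh\{(z-\frac12)r\}}{\cosh(r/2)},
\end{equation}
and $|k_z|\leq1$ on $\R$.
\end{proposition}

\subsection{The limiting acceptance rate}
\label{subsec:rate}

The following is Assumption 1 of \cite{vlz}, in the present notation.

\begin{ass}\label{ass}
For some $H\in(0,1)$, $\gamma,\epsilon>0$ and $\beta\geq0$ the following hold.
\begin{enumerate}[(i)]
\item $\phi\in\mathcal{C}^{3+H}(\R)$, and there is a function $K$ such that each $f\in\mathcal{F}=\{\phi''',\ \phi'\phi'',\ (\phi')^3,\ \phi''|\phi'|^{1+\beta}\}$ satisfies $\E_\pi[(|f|^{2+\epsilon}+K^2)(1+|\phi'|^\beta)]<\infty$ and
\[
|f(x+\delta)-f(x)|\leq K(x)\max(|\delta|^H,|\delta|^\gamma)\qquad(x,\delta\in\R).
\]
\item $b\in\mathcal{C}^3(\R)$, and its first three derivatives are bounded above.
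\item $\mu$ has unit variance, $Z$ is finite and, with $\xi=\max(6+3\epsilon,2+2H,2+2\gamma)$ and some $C_\mu<\infty$,
\[
\int|w|^\xi\nu_a(dw)\leq C_\mu(1+|a|^\beta)\qquad(a\in\R).
\]
\end{enumerate}
\end{ass}

From now on $\sigma\leq1$, and $\lesssim$ denotes inequality up to a constant factor that does not depend on $\sigma$ or on the real variables in the formula. We record two consequences of the assumption.

First, $b'$ and $b''$ are bounded. Indeed $b'-1/2$ and $b'''$ are odd and bounded above, hence bounded, and $|b''(u)|\leq|b'(u+1)-b'(u)|+\sup|b'''|$.

Second, write $\xi=6+2\eta$, so that $\eta>0$ and $H,\gamma\leq2+\eta$, and put $M=1+K+\sum_{f\in\mathcal{F}}|f|$. Since $|\phi'|\leq1+|\phi'|^3$ and $|\phi'|^\beta\leq1+|\phi'|^{6+\beta}$, part (i) gives
\begin{equation}\label{eq:envelope}
\begin{gathered}
\sup_{|u-x|\leq|\delta|}\big\{|\phi'|+|\phi'''|+|\phi'\phi''|(1+|\phi'|^\beta)\big\}(u)\lesssim M(x)(1+|\delta|^{2+\eta}),\\
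\E_\pi[M^2(1+|\phi'|^\beta)]<\infty.
\end{gathered}
\end{equation}

Because $c$ and $L$ are even, their derivatives factorise as
\[
c'(u)=u\,\kappa(u),\qquad L'(a)=a\,\lambda(a),\qquad\text{where we set}\quad\kappa(0)=\tfrac14+\gf,\quad\lambda(0)=\tfrac12+\gf.
\]
The function $\kappa$ is continuous and bounded by $\sup|b''|$. Differentiation under the integral sign shows that $\lambda$ is continuous and $|\lambda(a)|\lesssim1+|a|^\beta$ (Lemma \ref{lem:Z} in Appendix \ref{app:technical}). We can now state the formula on which the proof rests.

\begin{proposition}\label{prop:exact}
Let Assumption \ref{ass} hold. For all $x,w$ and $\sigma$ there are points $x_1,x_2,x_3$ between $x$ and $x+\sigma w$ such that
\begin{equation}\label{eq:exact}
\frac{\rho_\sigma(x,w)}{\sigma^3}=-\frac{w^3}{12}\phi'''(x_1)+w^3\kappa(\sigma w\phi'(x_2))\,(\phi'\phi'')(x_2)-w\,\lambda(\sigma\phi'(x_3))\,(\phi'\phi'')(x_3).
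\end{equation}
In particular, as $\sigma\to0$ the left-hand side converges pointwise to
\begin{equation}\label{eq:T}
T(x,w)=w^3\left\{\left(\tfrac14+\gf\right)(\phi'\phi'')(x)-\tfrac1{12}\phi'''(x)\right\}-w\left(\tfrac12+\gf\right)(\phi'\phi'')(x).
\end{equation}
Furthermore,
\begin{equation}\label{eq:bound}
\sigma^{-6}\rho_\sigma(x,w)^2\lesssim M(x)^2\left(1+w^6+\sigma^{2\eta}|w|^\xi\right).
\end{equation}
\end{proposition}

Define $\theta\geq0$ by $\theta^2=\iint T(x,w)^2\pi(x)\,dx\,\mu(dw)$, which is finite because $T^2\lesssim M^2(1+w^6)$. Let $\mu_k=\int w^k\mu(dw)$, $A_\phi=\E_\pi[(\phi''')^2]$, $B_\phi=\E_\pi[(\phi'\phi'')^2]$ and $C_\phi=\E_\pi[\phi'\phi''\phi''']$. Squaring \eqref{eq:T} gives the constant found in \cite{vlz},
\begin{align}\label{eq:theta}
\theta^2={}&\mu_6\left\{\tfrac1{144}A_\phi+\left(\tfrac14+\gf\right)^2B_\phi-\tfrac16\left(\tfrac14+\gf\right)C_\phi\right\}\\
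&+\mu_4\left\{\tfrac16\left(\tfrac12+\gf\right)C_\phi-2\left(\tfrac14+\gf\right)\left(\tfrac12+\gf\right)B_\phi\right\}+\left(\tfrac12+\gf\right)^2B_\phi.\nonumber
\end{align}

In dimension $n$, let $(X_{n,i},W_{n,i})$, $i=1,\dots,n$, be independent copies of $(X,W)$ with step size $\sigma=\sigma_n$. The proposal has coordinates $Y_{n,i}=X_{n,i}+\sigma_nW_{n,i}$, and it is accepted with probability
\[
\alpha_n=\min(1,e^{\Lambda_n}),\qquad\Lambda_n=\sum_{i=1}^n\rho_{\sigma_n}(X_{n,i},W_{n,i}).
\]
The next statement is Theorem 2 of \cite{vlz}, together with the expansion \eqref{eq:laplace} from which we deduce everything else.

\begin{theorem}\label{thm:clt}
Let Assumption \ref{ass} hold. As $\sigma\to0$ we have $\sigma^{-6}\E[\rho^2]\to\theta^2$ and, for each fixed $z$ with $0\leq\operatorname{Re}z\leq1$,
\begin{equation}\label{eq:laplace}
\E[e^{z\rho}]=1+\tfrac12z(z-1)\theta^2\sigma^6+o(\sigma^6).
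\end{equation}
If $n^{1/6}\sigma_n\to\ell<\infty$, then $\Lambda_n\Rightarrow\mathcal{N}\left(-\tfrac12\ell^6\theta^2,\ \ell^6\theta^2\right)$.
\end{theorem}

In each of the two standard algorithms one of the even functions vanishes, and with it one term of \eqref{eq:exact}.

\begin{example}
For the Langevin algorithm $c=0$ and $L(a)=a^2/8$, so that $\kappa=0$ and $\lambda=1/4$. Hence $T=-w^3\phi'''/12-w\phi'\phi''/4$ and $\theta^2=5A_\phi/48+C_\phi/8+B_\phi/16$.
\end{example}

\begin{example}
For the Barker proposal $c(u)=-\log\cosh(u/2)$ and $L=0$, so that $\kappa(0)=-1/4$ and $\lambda=0$. Hence $T=-w^3(\phi'''+3\phi'\phi'')/12$ and $\theta^2=\mu_6(A_\phi+6C_\phi+9B_\phi)/144$.
\end{example}

The limiting acceptance rate follows from Theorem \ref{thm:clt} by the Gaussian calculation of \cite{rgg}.

\begin{corollary}\label{cor:rate}
If Assumption \ref{ass} holds and $n^{1/6}\sigma_n\to\ell<\infty$, then $\E[\alpha_n]\to2\Phi(-\ell^3\theta/2)$, where $\Phi$ is the distribution function of $\mathcal{N}(0,1)$.
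\end{corollary}

\subsection{The optimal acceptance rate}
\label{subsec:optimal}

Efficiency is measured by the expected squared jump distance in one coordinate,
\[
\mathcal{E}_n=\E\left[(Y_{n,1}-X_{n,1})^2\alpha_n\right].
\]
The following is Theorem 3 of \cite{vlz}. The bound \eqref{eq:exponential} is an addition: for large $\ell_n$ the argument given there yields a bound of order $\ell_n^{-4}$.

\begin{theorem}\label{thm:esjd}
Let Assumption \ref{ass} hold with $\theta>0$, let $\sigma_n\to0$, and put $\ell_n=n^{1/6}\sigma_n$.
\begin{enumerate}[(i)]
\item For all sufficiently large $n$,
\begin{equation}\label{eq:exponential}
n^{1/3}\mathcal{E}_n\leq2\ell_n^2\exp(-\theta^2\ell_n^6/10).
\end{equation}
In particular $n^{1/3}\mathcal{E}_n\to0$ if $\ell_n\to0$ or $\ell_n\to\infty$.
\item If $\ell_n\to\ell\in(0,\infty)$, then $n^{1/3}\mathcal{E}_n\to h(\ell)=2\ell^2\Phi(-\ell^3\theta/2)$.
\item The function $h$ has a unique maximiser $\ell^*=(2s^*/\theta)^{1/3}$, where $s^*\approx0.5618$ is the positive root of $3s\Phi'(s)=2\Phi(-s)$. The limiting acceptance rate at $\ell^*$ is $2\Phi(-s^*)\approx0.574$, and
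\[
h(\ell^*)=C_h\theta^{-2/3},\qquad C_h=2^{5/3}(s^*)^{2/3}\Phi(-s^*)\approx0.621.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The same closed form for $C_h$ is derived in \cite{vlz}, but is evaluated there as $0.652$. The correct value is $(2s^*)^{2/3}\times2\Phi(-s^*)\approx1.0808\times0.5742\approx0.621$. Since $C_h$ cancels from every ratio of efficiencies, no comparison between algorithms is affected.
\end{remark}

\section{Discussion}

The proof uses less than Assumption \ref{ass}. It needs part (iii) for some $\xi=6+2\eta>6$, a log-density $\phi\in\mathcal{C}^3(\R)$ satisfying \eqref{eq:envelope} for some $M\geq1$, and $b\in\mathcal{C}^2(\R)$ with $b'$ and $b''$ bounded. All the results hold under these conditions. In particular the H\"older condition serves only to limit growth, because continuity is enough to pass to the limit in \eqref{eq:exact}.

One case distinction remains, between steps shorter and longer than one in the proof of \eqref{eq:bound}. Its purpose is to stay within the moments that Assumption \ref{ass} provides. In \cite{vlz} some of the remainders are bounded by a multiple of $K(x)\sigma^{3+H}\max(|w|^{3+H},|w|^{3+\gamma})$. Integrating the square of this bound calls for moments of order $6+2\max(H,\gamma)$, which can exceed $\xi$. Estimating long steps directly from \eqref{eq:rho} shows that the stated value of $\xi$ does suffice.

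The optimal choices of $g$ and $\mu$ in \cite{vlz} are found by minimising \eqref{eq:theta}, and we have not revisited that calculation. Like the original theorem, our results concern one transition at stationarity, and they do not address the diffusion limit conjectured there.

\appendix

\section{Proofs for Section \ref{sec:universal}}
\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:reversal}]
We have $pe^{\rho_\sigma}=p\circ S$ and $\rho_\sigma\circ S=-\rho_\sigma$. Since $S$ is an involution preserving $m$,
\[
\E[e^\rho F(W,\rho)]=\int(p\circ S)\,F(w,\rho_\sigma)\,dm=\int p\,F(-w,-\rho_\sigma)\,dm,
\]
which is \eqref{eq:reversal}. In particular $\E[e^\rho]=1$, so $|e^{z\rho}|\leq1+e^\rho$ is integrable. The bound $|k_z|\leq1$ follows from $|\cosh\zeta|\leq\cosh(\operatorname{Re}\zeta)$. Now take expectations in the identity
\[
e^{z\rho}+e^{\rho}e^{-z\rho}=k_z(\rho)+e^\rho k_z(\rho).
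\]
By \eqref{eq:reversal} the left-hand side gives $2\E[e^{z\rho}]$ and, as $k_z$ is even, the right-hand side gives $2\E[k_z(\rho)]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
Substituting $b(u)=u/2+c(u)$ in \eqref{eq:rho}, and using that $c$ is even,
\[
D=\Big[\phi(y)-\phi(x)-\frac\delta2\{\phi'(x)+\phi'(y)\}\Big]+c(\delta\phi'(y))-c(\delta\phi'(x)).
\]
The square bracket is the error of the trapezoidal rule for $\int_x^y\phi'$. Since $\phi'\in\mathcal{C}^2$, it equals $-\delta^3\phi'''(x_1)/12$ for some $x_1$ between $x$ and $y$. The mean value theorem, applied to $u\mapsto c(\delta\phi'(u))$ and to $u\mapsto L(\sigma\phi'(u))$, then gives
\begin{equation}\label{eq:DN}
D=-\frac{\delta^3}{12}\phi'''(x_1)+\delta^3\kappa(\delta\phi'(x_2))\,(\phi'\phi'')(x_2),\qquad
N=\sigma^2\delta\,\lambda(\sigma\phi'(x_3))\,(\phi'\phi'')(x_3).
\end{equation}
This is \eqref{eq:exact}. As $\sigma\to0$ each $x_j$ tends to $x$, and the limit \eqref{eq:T} follows by continuity.

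For the bound we use \eqref{eq:envelope}, with $|\kappa|\lesssim1$ and $|\lambda(a)|\lesssim1+|a|^\beta$. By \eqref{eq:DN} we have $|N|\lesssim M(x)\sigma^2|\delta|(1+|\delta|^{2+\eta})$, and also $|D|\lesssim M(x)|\delta|^3$ when $|\delta|\leq1$. When $|\delta|>1$, the definition of $D$ and $|b(u)|\lesssim|u|$ give
\[
|D|\lesssim|\delta|\sup_{|u-x|\leq|\delta|}|\phi'(u)|\lesssim M(x)|\delta|^{3+\eta}.
\]
Altogether $|\rho_\sigma(x,w)|\lesssim\sigma^3M(x)(|w|+|w|^3+\sigma^\eta|w|^{3+\eta})$, and squaring gives \eqref{eq:bound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
For fixed $z$ the function $k_z$ is bounded, and $k_z(r)=1+\frac12z(z-1)r^2+O(r^4)$ as $r\to0$. Hence $|k_z(r)-1|\lesssim r^2$ on $\R$. By Proposition \ref{prop:exact},
\[
\sigma^{-6}\rho_\sigma^2\to T^2\qquad\text{and}\qquad\sigma^{-6}\{k_z(\rho_\sigma)-1\}\to\tfrac12z(z-1)T^2
\]
pointwise, and both left-hand sides are bounded in modulus as in \eqref{eq:bound}. Dominated convergence, in the form of Lemma \ref{lem:dct} below, allows us to take expectations. The first limit gives $\sigma^{-6}\E[\rho^2]\to\theta^2$, and the second, with \eqref{eq:cosh}, gives \eqref{eq:laplace}. If $n\sigma_n^6\to\ell^6$, then taking $z=it$ with $t\in\R$ yields
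\[
\E[e^{it\Lambda_n}]=\left\{1-\frac{(t^2+it)\ell^6\theta^2+o(1)}{2n}\right\}^n\to\exp\left\{-\tfrac12(t^2+it)\ell^6\theta^2\right\},
\]
which is the characteristic function of the stated limit.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Put $v=\ell^3\theta$ and let $G\sim\mathcal{N}(-v^2/2,v^2)$. By Theorem \ref{thm:clt}, $\E[\alpha_n]\to\E[\min(1,e^G)]$, which equals $1$ if $v=0$. Otherwise the density $q$ of $G$ satisfies $e^rq(r)=q(-r)$, so the limit is $2\PP(G>0)=2\Phi(-v/2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:esjd}]
Take $\sigma=\sigma_n$ throughout. We have $n^{1/3}\mathcal{E}_n=\ell_n^2\,\E[W_{n,1}^2\alpha_n]$, and Lemma \ref{lem:dct} gives $\E[W^2]\to1$ and $\E[W^4]\to\mu_4$.

(i) Since $\alpha_n\leq e^{\Lambda_n/2}$ and the coordinates are independent,
\[
\E[W_{n,1}^2\alpha_n]\leq\E[W^2e^{\rho/2}]\,\big(\E[e^{\rho/2}]\big)^{n-1}.
\]
By \eqref{eq:reversal} the first factor is at most $\E[W^2(1+e^\rho)/2]=\E[W^2]$, which is eventually below $2$. By \eqref{eq:laplace}, $\E[e^{\rho/2}]=1-\theta^2\sigma_n^6/8+o(\sigma_n^6)$, so the second factor is eventually below $\exp(-n\theta^2\sigma_n^6/10)$.

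(ii) Let $V_n=n^{-1}\sum_{i=1}^nW_{n,i}^2$. As $\alpha_n$ is symmetric in the coordinates, $\E[W_{n,1}^2\alpha_n]=\E[V_n\alpha_n]$. This differs from $\E[\alpha_n]$ by at most
\[
\E|V_n-1|\leq\big|\E[W^2]-1\big|+\big(\E[W^4]/n\big)^{1/2}\to0,
\]
and Corollary \ref{cor:rate} gives the claim.

(iii) With $s=\ell^3\theta/2$ we have $h(\ell)=2^{5/3}\theta^{-2/3}s^{2/3}\Phi(-s)$. Since $\Phi$ is log-concave, $\frac23\log s+\log\Phi(-s)$ is strictly concave on $(0,\infty)$, and it tends to $-\infty$ at both ends. It therefore has exactly one stationary point, which is its maximiser and solves $3s\Phi'(s)=2\Phi(-s)$. The decimal values come from solving this equation numerically.
\end{proof}

\section{Technical results}
\label{app:technical}

The two lemmas below justify differentiating and passing to the limit under the integral sign. They rely only on Assumption \ref{ass} and the two consequences recorded after it.

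\begin{lemma}\label{lem:Z}
The function $L$ is in $\mathcal{C}^2(\R)$, with $L''(0)=\frac12+\gf$ and $|L'(a)|\lesssim1+|a|^\beta$. Consequently $\lambda$ is continuous and $|\lambda(a)|\lesssim1+|a|^\beta$.
\end{lemma}

\begin{proof}
Let $a$ range over a bounded interval $[-A,A]$. By Assumption \ref{ass}(iii) and Markov's inequality there is an $R_0$ with $\nu_a([-R_0,R_0])\geq1/2$ for all such $a$, so that $Z(a)\leq2\max_{|u|\leq AR_0}e^{b(u)}$. By (iii) again, $\int|w|^\xi e^{b(aw)}\mu(dw)$ is bounded on $[-A,A]$. Now $e^{b(aw)}$ and its first two derivatives in $a$ are $\lesssim(1+w^2)e^{b(aw)}$ in modulus, so their $\mu$-integrals over $|w|>R$ are $O(R^{2-\xi})$ as $R\to\infty$, uniformly on $[-A,A]$. Hence $Z\in\mathcal{C}^2(\R)$, and it can be differentiated twice under the integral sign. This gives $Z(0)=1$, $Z'(0)=0$ and
\[
L''(0)=Z''(0)=b''(0)+b'(0)^2=\tfrac12+\gf,\qquad
|L'(a)|=\left|\int w\,b'(aw)\,\nu_a(dw)\right|\lesssim1+|a|^\beta.
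\]
Thus $\lambda$ is continuous, hence bounded on $[-1,1]$, while $|\lambda|\leq|L'|$ elsewhere.
\end{proof}

\begin{lemma}\label{lem:dct}
Let $F_\sigma:\R^2\to\mathbb{C}$ be measurable, with $F_\sigma\to F$ pointwise as $\sigma\to0$ and
\[
|F_\sigma(x,w)|\lesssim M(x)^2\left(1+w^6+\sigma^{2\eta}|w|^\xi\right).
\]
Then $\E[F_\sigma(X,W)]\to\iint F(x,w)\pi(x)\,dx\,\mu(dw)$.
\end{lemma}

\begin{proof}
Fix $x$ and $R\geq1$, and put $a=\sigma\phi'(x)$. On $|w|\leq R$ the functions $F_\sigma(x,\cdot)$ are uniformly bounded, and by Lemma \ref{lem:Z} the density $e^{b(aw)-L(a)}$ of $\nu_a$ with respect to $\mu$ tends to $1$ uniformly as $\sigma\to0$. On the complement, Assumption \ref{ass}(iii) gives
\[
\int_{|w|>R}|F_\sigma(x,w)|\,\nu_a(dw)\lesssim(R^{-2\eta}+\sigma^{2\eta})\,M(x)^2(1+|\phi'(x)|^\beta).
\]
Also $|F(x,w)|\lesssim M(x)^2(1+w^6)$, which is $\mu$-integrable. Letting $\sigma\to0$ and then $R\to\infty$ shows that
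\[
\E[F_\sigma(X,W)\mid X=x]\to\int F(x,w)\mu(dw).
\]
By (iii) these conditional expectations are $\lesssim M(x)^2(1+|\phi'(x)|^\beta)$ in modulus. This bound is $\pi$-integrable by \eqref{eq:envelope}, so dominated convergence in $x$ completes the proof.
\end{proof}

\end{document}
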